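# Kernel SSVM: Sharp Worst-Case Learning Exponents on Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel form of the smooth support vector machine (SSVM) of Lee and Mangasarian penalizes the squares of the expansion coefficients and of the offset. This makes it strongly convex for an arbitrary kernel. We determine the statistical price of this penalty. Suppose that a positive semidefinite kernel bounded by one separates two classes with margin $B^{-1/2}$. The hard margin support vector machine trained on $m$ points then has expected error $O(B/m)$. We show that the worst-case error of the kernel SSVM is of order $(B/m)^{1/2}$, even when its loss weight and smoothing parameter are chosen in the best possible way. With an unpenalized offset the order is $(B/m)^{2/3}$. We find the corresponding rate for every $q$-norm penalty with $1<q\le 2$ and every offset weight in $[0,1]$. The upper and lower bounds agree within a factor $O(\sqrt{\log m})$, provided that $B\ge80$ and the rate is at most $1/\log^2m$. The lower bounds use the linear kernel in a dimension growing with $m$, and hold for every convex nonincreasing loss. For the SSVM penalty, a lower bound of order $m^{-1/2}$ also holds for a Gaussian kernel of fixed width, again in growing dimension.

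## 1 Introduction

Support vector machines owe much of their appeal to error bounds that depend on the margin and not on the dimension. Suppose that the data lie in the unit ball of a feature space, and that a plane $(w,\gamma)$ with $\|w\|^2+\gamma^2\le B$ separates them with functional margin one. The hard margin machine, which minimizes $\|w\|^2+\gamma^2$, then has expected error at most $2B/(m+1)$ on $m$ training points. This is the leave-one-out bound of [11, Chapter 10] with a constant feature appended. See [4] for recent margin bounds.

Lee and Mangasarian [6] keep this penalty in their linear SSVM. In their kernel SSVM [6, (24), (25)], following [8], they replace it by $u'u+\gamma^2$, where $u$ is the vector of expansion coefficients. Their results on smoothing and on Newton's method carry over to the new penalty. We show that the error bound does not. Under the assumptions of Theorem 2.2, and up to a factor $O(\sqrt{\log m})$, the worst-case errors are as follows.

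| Penalty | Error | Source |
|---|---|---|
| $\lVert w\rVert^2+\gamma^2$, hard margin | $B/m$ | [3, 11] |
| $u'u$, offset free | $(B/m)^{2/3}$ | Theorem 2.2 |
| $u'u+\gamma^2$, kernel SSVM | $(B/m)^{1/2}$ | Theorem 2.2 |

Thus, for a small target error $\epsilon$, the kernel SSVM can need order $B/\epsilon^2$ examples where $B/\epsilon$ suffice. Penalizing the single number $\gamma$ is enough to change the exponent.

The closest earlier work concerns kernels used as similarity functions [1, 2, 9]. Srebro [9] showed that the margin can deteriorate under such use. That result limits margin-based guarantees, but it is not a lower bound on test error. Upper bounds for coefficient penalties appear in [10, 13]. For least squares regression of smooth functions in fixed dimension, with a tuned Gaussian kernel, Lin, Zeng, Fang and Xu [7] found that all $q$-norm penalties attain the same almost optimal rate. In our setting the exponent depends on $q$, and every fixed $q\in(1,2]$ is polynomially suboptimal. We know of no earlier lower bound of this kind for these classifiers. The lower bounds are our main contribution, and the upper bound shows that their exponents are exact.

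Section 2 states the problem and the main theorem. Section 3 proves the lower bound, and gives one infinite-dimensional distribution that is hard for infinitely many sample sizes. Section 4 treats the Gaussian kernel. Section 5 proves the upper bound, using a uniform convergence theorem established in the Appendix.

Our notation is as follows. A prime denotes transposition, $t_+=\max\{t,0\}$, and logarithms are natural. The vectors $e^*,e^0,e^1,e^2,\dots$ are orthonormal, and $w_*,w_0,w_1,\dots$ are the corresponding coordinates of $w$. The symbols $c_q$ and $C_q$ denote positive constants that depend only on $q$ and may change from line to line. We make the customary measurability assumptions.

## 2 The Kernel SSVM and Its Error Rate

Let $K(x,\tilde x)=\langle\phi(x),\phi(\tilde x)\rangle$, where $\phi$ maps into the unit ball of a Hilbert space. Let $P$ be a distribution of pairs $(x,y)$ with $y=\pm1$. We write $(K,P)\in\mathcal M(B)$ if there is a pair $(\bar w,\bar\gamma)$ with

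$$\|\bar w\|^2+\bar\gamma^2\le B,\qquad y(\langle \bar w,\phi(x)\rangle-\bar\gamma)\ge1\quad\text{almost surely.}\tag{1}$$

Given independent examples $(x_1,y_1),\dots,(x_m,y_m)$ from $P$, a pair $(u,\gamma)\in R^{m+1}$ defines

$$f(x)=\sum_{l=1}^m u_ly_lK(x,x_l)-\gamma .$$

The predicted label is $+1$ if $f(x)\ge0$ and $-1$ otherwise. The *error* of the pair is the probability under $P$ of a wrong prediction.

Let $p(t,\alpha)=\alpha^{-1}\log(1+\exp(\alpha t))$ be the smoothing function of [6], and put $p(t,\infty)=t_+$. For $1<q\le2$ and $0\le\beta\le1$ we consider

$$\min_{u,\gamma}\ \ \frac\nu2\sum_{l=1}^m p\big(1-y_lf(x_l),\alpha\big)^2+\frac1q\big(\|u\|_q^q+|\beta\gamma|^q\big),\tag{2}$$

where $\nu>0$ and $0<\alpha\le\infty$. The kernel SSVM is the case $q=2$, $\beta=1$. A solution exists whenever $\beta>0$ or both labels occur in the sample. Throughout, put

$$r=\frac1{q-1}\ge1,\qquad \tau(s)=\operatorname{sign}(s)|s|^r .$$

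The lower bounds use only the following property of (2).

**Lemma 2.1** For each solution $(u,\gamma)$ of (2) there is a vector $\lambda\ge0$ in $R^m$ such that, with $g(x)=\sum_l\lambda_ly_lK(x,x_l)$,

$$u_l=\tau\big(y_lg(x_l)\big)\quad(1\le l\le m),\qquad \beta^q\operatorname{sign}(\gamma)|\gamma|^{q-1}=-\sum_l\lambda_ly_l .\tag{3}$$

**Proof** Let $\lambda_l$ be the derivative of the nondecreasing function $\frac\nu2p(\cdot,\alpha)^2$ at $1-y_lf(x_l)$. Then (3) says that the gradient of the objective vanishes. □

Call $(u,\gamma)$ *admissible* if it satisfies (3) for some $\lambda\ge0$. By taking subgradients, we see that solutions remain admissible when the loss in (2) is replaced by any finite convex nonincreasing function of $y_lf(x_l)$, even a different one for each $l$. The Karush–Kuhn–Tucker conditions give the same conclusion for the hard constraints $y_lf(x_l)\ge1$.

**Theorem 2.2** Let $1<q\le2$, $0\le\beta\le1$ and $80\le B\le m$. Define

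$$\epsilon=\max\left\{\Big(\frac Bm\Big)^{q/(2q-1)},\ \frac{\beta\sqrt B}{m^{1/q}}\right\}.\tag{4}$$

(i) There is a pair $(K,P)\in\mathcal M(B)$, with $K$ linear and $P$ finitely supported, such that with probability at least $3/4$ every admissible pair has error at least

$$c_q\min\{\epsilon,\ 1/\log^2m\}.$$

(ii) Let $(K,P)\in\mathcal M(B)$, $\nu=\epsilon^{q-1}$, $\alpha\exp(\alpha)\ge\sqrt m$ and $0<\eta<1$. With probability at least $1-\eta$, every solution of (2) has error at most

$$C_q\left(\epsilon\sqrt{1+\log(1/\epsilon)}+\frac{\log(1/\eta)}m\right).\tag{5}$$

The event in (i) covers all $\nu$ and $\alpha$ at once. The bound therefore holds when they are selected on a tuning set, or even with full knowledge of $P$.

## 3 A Lower Bound with a Linear Kernel

A coefficient penalty makes a direction cheap when many training points have a component along it, since the coefficient can be spread over those points. We use frequent points, called *carriers*, to make many irrelevant directions cheap. Each such direction also belongs to one *rare* point. The machine fits the sampled rare points through these directions, and so fails on the rare points that it has not seen. A heavy point, the *anchor*, controls the offset.

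Distributions with a heavy point and many rare points go back to [3], and points of small mass are also used in [9]. The carriers are what allows us to use far more than $B$ rare points.

Denote the carriers by $c_j$ and the rare points by $h_j$, for $j\ge1$. Let $n_j$, $k_j$ and $n_0$ count the occurrences of $c_j$, $h_j$ and the anchor in the sample. An index $j$ is *unseen* if $k_j=0$. We first describe a typical sample.

**Lemma 3.1** Let $d\ge1$ be an integer, and suppose that $n=m/(3d)$ satisfies $n\ge18\log^2(32d)$. For $1\le j\le d$, give mass $1/(2d)$ to $c_j$ and mass $1/(16m)$ to $h_j$. Give the remaining mass to the anchor. With probability at least $3/4$,

$$n\le n_j\le2n\ \text{ and }\ k_j\le\sqrt n\quad(1\le j\le d),\qquad \sum_jk_j\le \frac d2.\tag{6}$$

If (6) holds, then a classifier has error at least $d/(32m)$ whenever it errs on the anchor, or errs on one of $c_j,h_j$ for every unseen $j$.

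**Proof** The count $n_j$ is binomial with mean $3n/2$. By Chernoff's inequality it leaves $[n,2n]$ with probability at most $2\exp(-n/18)$. The count $k_j$ is binomial with mean $1/16$, so $E\exp(k_j)\le2$ and $\Pr(k_j>\sqrt n)\le2\exp(-\sqrt n)$. Each of these two probabilities is at most $1/(16d)$. By Markov's inequality, $\sum_j k_j>d/2$ has probability at most $1/8$. A union bound gives (6).

Under (6), at least $d/2$ indices are unseen. Each $c_j$ and $h_j$ has mass at least $1/(16m)$, and the anchor has mass at least $1/4$. This proves the last assertion. □

We now place the points. Let $\theta\in\{0,1\}$, $\sigma=2\theta-1$ and $0<\delta\le1/2$.

| Point | $x$ | $y$ | $z=yx$ |
|---|---|---|---|
| anchor | $\theta e^0$ | $+1$ | $\theta e^0$ |
| $c_j$ | $\sigma(e^*-e^j)$ | $\sigma$ | $e^*-e^j$ |
| $h_j$ | $(\theta-\delta)e^0-e^j$ | $-1$ | $(\delta-\theta)e^0+e^j$ |

Take $\phi(x)=x/\sqrt2$, so that $K(x,\tilde x)=\frac12x'\tilde x$ and $\|\phi\|\le1$ on these points. The function

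$$x\mapsto\frac2\delta(e^0+e^*)'x-\Big(\frac{2\theta}\delta-1\Big)$$

has margin at least one at every point of the table. It has $\|\bar w\|^2=16/\delta^2$ and $\bar\gamma^2\le4/\delta^2$. Hence every distribution on these points satisfies (1) with $B=20/\delta^2$.

The next lemma is deterministic and is the main step.

**Lemma 3.2** Take any sample of size $m$ from the table. Let $n\ge1$, and suppose that $n_j\ge n$ whenever $k_j>0$. Assume one of the following:

(a) $\theta=1$ and $\beta n\ge16\delta m^{1/q}$;

(b) $\theta=0$, $\ n^{2-1/q}\ge12^r\delta^2m$, $\ \sum_jk_j\le m/n$, and $k_j\le\sqrt n$ for all $j$.

If $i$ is unseen and $n_i\ge n$, then every admissible pair errs on the anchor, on $c_i$, or on $h_i$.

**Proof** Let $(u,\gamma)$ be admissible with multiplier $\lambda$. Let $a_0$, $a_j$ and $b_j$ be the sums of $\lambda_l/2$ over the copies of the anchor, of $h_j$ and of $c_j$, respectively. Put

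$$a=\sum_{j\ge1}a_j,\qquad b=\sum_{j\ge1}b_j,\qquad g_0=\theta a_0+(\delta-\theta)a,\qquad s_j=b+b_j-a_j .$$

Then $\frac12\sum_l\lambda_lz_l=g_0e^0+be^*+\sum_j(a_j-b_j)e^j$. By (3),

$$u_l=\begin{cases}\tau(\theta g_0)&\text{at the anchor,}\\ \tau(s_j)&\text{at }c_j,\\ \tau\big((\delta-\theta)g_0+a_j-b_j\big)&\text{at }h_j.\end{cases}\tag{7}$$

Set $w=\sum_lu_lz_l$, so that $2yf(x)=z'w-2y\gamma$. Suppose that the anchor, $c_i$ and $h_i$ are all classified correctly. Then

$$\theta w_0\ge2\gamma,\qquad w_*-w_i\ge2\sigma\gamma,\qquad(\delta-\theta)w_0+2\gamma>-w_i .\tag{8}$$

Since $i$ is unseen, $a_i=0$ and $-w_i=n_i\tau(b+b_i)\ge nb^r$. The first and third inequalities of (8) now give

$$2\delta\gamma>nb^r\quad\text{if }\theta=1,\qquad\qquad \gamma\le0\ \text{ and }\ \delta w_0>nb^r\quad\text{if }\theta=0.\tag{9}$$

In both cases $\sigma\gamma\ge0$, so the second inequality gives $w_*\ge w_i$. That is,

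$$\sum_{j\ge1}n_j\tau(s_j)\ge-n_i\tau(s_i).$$

We use this to bound $a$ in terms of $b$. Let $t_j=(-s_j)_+$ and $M=m/n\ge1$. Since every $s_j\le2b$, the last inequality implies

$$\sum_{j\ge1}n_jt_j^r\le2m(2b)^r\le m(4b)^r .$$

Both $a_j$ and $t_j$ vanish outside $J=\{j:k_j>0\}$. For $j\in J$ we have $n_j\ge n$, so $|J|\le M$. With Hölder's inequality we obtain

$$\sum_jt_j^r\le M(4b)^r,\qquad\sum_jt_j\le4Mb.\tag{10}$$

Summing $a_j\le b+b_j+t_j$ over $J$ gives

$$a\le Mb+b+4Mb\le6Mb.\tag{11}$$

*Case (a).* By (7), (8) and (9),

$$0<2\gamma\le w_0=n_0\tau(g_0)-(1-\delta)\sum_jk_j\,\tau\big(-(1-\delta)g_0+a_j-b_j\big).$$

If $g_0<-b/(1-\delta)$, the right side is nonpositive. Hence $g_0\ge-b/(1-\delta)$. The second equation of (3), together with (11), yields

$$\beta^q\gamma^{q-1}=2(a-a_0-b)=2(\delta a-g_0-b)\le2\delta\Big(a+\frac b{1-\delta}\Big)\le16\delta Mb .$$

Since (a) forces $\beta>0$, it follows that $b>0$. Raising (9) to the power $q-1$, we get

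$$\beta^qn^{q-1}b<(2\delta)^{q-1}\beta^q\gamma^{q-1}\le(16\delta)^qMb.$$

Thus $(\beta n)^q<(16\delta)^qm$, contrary to (a).

*Case (b).* Here $g_0=\delta a$. Put $\Delta=\delta^2M$. By (7), (9), (11) and $a_j-b_j\le b+t_j$,

$$nb^r<\delta w_0=\delta^2\sum_jk_j\,\tau(\delta^2a+a_j-b_j)\le\delta^2\sum_jk_j\big((6\Delta+1)b+t_j\big)^r.$$

If $b=0$, the right side vanishes by (10). So $b>0$. Take $r$th roots and apply Minkowski's inequality with the weights $k_j$. Using $\sum_jk_j\le M$, $k_j\le\sqrt n$ and (10), and dividing by $b$, we find

$$n^{q-1}<\Delta^{q-1}(6\Delta+1)+4(\Delta\sqrt n)^{q-1}\le6\Delta^q+5(\Delta\sqrt n)^{q-1}.\tag{12}$$

Hypothesis (b) gives $\Delta\le12^{-r}n^{1-1/q}$. Since $q\le2$, it also gives $\Delta\sqrt n\le12^{-r}n$. The right side of (12) is therefore at most $\frac{11}{12}n^{q-1}$, a contradiction. □

**Proof of Theorem 2.2(i)** Put

$$\bar\epsilon=\min\{\epsilon,1/\log^2m\},\qquad C=20\cdot12^r,\qquad\delta=\sqrt{20/B},\qquad d=\lfloor m\bar\epsilon/(3C)\rfloor.$$

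Suppose first that $d\ge1$. Then $n=m/(3d)\ge C/\bar\epsilon\ge240\log^2m$ and $32d\le m$, so Lemma 3.1 applies. Use its distribution, and assume (6).

If $\epsilon$ equals the second term of (4), take $\theta=1$. Then $\beta n\ge240m^{1/q}/\sqrt B\ge16\delta m^{1/q}$, which is hypothesis (a). Otherwise take $\theta=0$. Then $n^{2-1/q}\ge Cm/B=12^r\delta^2m$, and the rest of hypothesis (b) follows from (6). In either case, Lemmas 3.1 and 3.2 show that every admissible pair has error at least $d/(32m)\ge\bar\epsilon/(192C)$.

If $d=0$, then $\bar\epsilon<3C/m$. Keep the kernel, give mass $1/(32m)$ to each of $(e^1,+1)$ and $(-e^1,-1)$, and give the rest to $(e^0,+1)$. This pair lies in $\mathcal M(4)$. With probability at least $15/16$ only $e^0$ is sampled. Then $f(e^1)=f(-e^1)$, and the error is at least $1/(32m)\ge\bar\epsilon/(96C)$. □

The distribution just constructed depends on $m$. For the kernel SSVM, a single distribution is nearly as hard along a subsequence.

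**Corollary 3.3** Let $q=2$ and $\beta=1$, and let $\zeta_m>0$ tend to zero. There is a pair $(K,P)\in\mathcal M(80)$, with $K$ linear on $\ell_2$, such that for infinitely many $m$, with probability at least $3/4$, every admissible pair has error at least $\zeta_m/\sqrt m$.

**Proof** Take $\theta=1$ and $\delta=1/2$. Choose $m_1<m_2<\cdots$ growing so fast that, for all $s$,

$$d_s=\lfloor2^{-s-5}\sqrt{m_s}\rfloor\ge1,\qquad \zeta_{m_s}\le2^{-s-11},\qquad \sqrt{m_s}\exp(-2\sqrt{m_s})+\frac{m_s}{\sqrt{m_{s+1}}}\le\frac18 .$$

Split the indices into blocks of sizes $d_s$. In block $s$, give each carrier mass $2^{-s-1}/d_s\ge16/\sqrt{m_s}$ and each rare point mass $1/(16m_s)$. The remaining mass, which is at least $1/4$, goes to the anchor.

Let $m=m_s$. We exclude three events:

- Some carrier of the first $s$ blocks occurs fewer than $8\sqrt m$ times. By Chernoff's inequality this has probability at most $\sqrt m\exp(-2\sqrt m)$.
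- A rare point of a later block occurs. This has probability at most $m_s/\sqrt{m_{s+1}}$.
- More than half of the rare points of block $s$ occur. This has probability at most $1/8$.

Outside these events, Lemma 3.2(a) applies with $n=8\sqrt m$ to at least $d_s/2$ unseen indices. The error is then at least $d_s/(32m)\ge\zeta_m/\sqrt m$. □

## 4 A Lower Bound with a Gaussian Kernel

The square-root rate also occurs for the Gaussian kernel used in [6]. In the following example the two classes are separated by a sphere. We take $K(x,\tilde x)=2^{-\|x-\tilde x\|_2^2}$. Any other fixed width is obtained by rescaling the points.

**Theorem 4.1** Let $q=2$, $\beta=1$, $m\ge729$ and $d=\lfloor\sqrt m/27\rfloor$. There is a distribution $P$ on $R^d\times\{\pm1\}$ with $(K,P)\in\mathcal M(23)$ such that, with probability at least $3/4$, every admissible pair has error at least $1/(1728\sqrt m)$.

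**Proof** Let the anchor be the origin and let $c_j=e^j$, all with label $+1$. Let $h_j=2e^j$, with label $-1$. The function $\frac{32}7K(x,0)-\frac97$ has margin at least one at these points, and $(32^2+9^2)/7^2<23$.

Use the masses of Lemma 3.1. That lemma applies because $n=m/(3d)\ge243d\ge18\log^2(32d)$. Note also that $n\ge9\sqrt m$. Assume (6), and take an admissible pair with $f(0)\ge0$. It suffices to prove that $f(h_i)\ge0$ for every unseen $i$.

Let $a_0$, $a_j$ and $b_j$ now be the sums of $\lambda_l$ over the copies of the anchor, of $h_j$ and of $c_j$. Put $a=\sum_{j\ge1}a_j$ and $b=\sum_jb_j$. By (3),

$$f=F-\gamma,\qquad F(x)=\sum_lg(x_l)K(x,x_l),\qquad\gamma=a-a_0-b .$$

Evaluating the kernel gives $g_0:=g(0)=a_0+b/2-a/16$ and

$$g(c_j)=\frac{g_0}2+\frac34b_j-\frac{15}{32}a_j,\qquad g(h_j)=\frac{g_0}{16}+\frac{15}{32}b_j-\frac{255}{256}a_j .$$

Let $\Lambda=\sum_lK(0,x_l)^2\le m$. By (6),

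$$F(0)=n_0g_0+\frac12\sum_{j\ge1}n_jg(c_j)+\frac1{16}\sum_{j\ge1}k_jg(h_j)\le\Lambda g_0+nb-\frac{15}{64}na .$$

Since $a_0+b\le2g_0+a/8$, we have $b\le2g_0+a/8$ and $-\gamma\le2g_0$. Therefore

$$0\le F(0)-\gamma\le(\Lambda+2n+2)g_0-\frac7{64}na .$$

As $\Lambda+2n+2\le2m$, it follows that

$$g_0\ge0,\qquad a\le20\,\frac mn\,g_0.\tag{13}$$

Let $i$ be unseen. Every sampled point $x_l\ne c_i$ satisfies $K(h_i,x_l)=K(0,x_l)/16$, whereas $K(h_i,c_i)=K(0,c_i)/16+15/32$. Using $F(0)\ge\gamma$, $g(c_i)\ge g_0/2$, $\gamma\le a$ and (13), we conclude that

$$f(h_i)=\frac{F(0)}{16}+\frac{15}{32}n_ig(c_i)-\gamma\ \ge\ \frac{15}{64}(ng_0-4a)\ \ge\ \frac{15}{64}\Big(n-\frac{80m}n\Big)g_0\ \ge\ 0 .$$

By Lemma 3.1 the error is at least $d/(32m)\ge1/(1728\sqrt m)$. □

With the same kernel and distribution, the hard margin machine of Section 1 has expected error at most $46/(m+1)$.

## 5 An Upper Bound with the Same Exponents

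We bound the optimal value of (2) by evaluating its objective at the coefficients of a classical machine. Wu and Zhou [13] used this device for the linear programming machine.

**Lemma 5.1** Suppose that the sample satisfies (1), and let $k>0$. There is a pair $(u,\gamma)$ whose slacks $\xi_l=(1-y_lf(x_l))_+$ satisfy

$$\|\xi\|_2^2\le k,\qquad\|u\|_q\le Bk^{1/q-1},\qquad|\gamma|\le\sqrt B.$$

**Proof** Over functions $f=\langle w,\phi(\cdot)\rangle-\gamma$, minimize $(B/k)\|\xi\|_2^2+\|w\|^2+\gamma^2$. By (1) the minimum is at most $B$, which gives the first and third bounds.

With $u=(B/k)\xi$, the optimality conditions are $w=\sum_lu_ly_l\phi(x_l)$ and $\gamma=-\sum_lu_ly_l$. Hence

$$\|w\|^2+\gamma^2=\sum_lu_ly_lf(x_l)=\sum_lu_l(1-\xi_l).$$

So $\|u\|_1$ equals the minimum value and is at most $B$. Also $\|u\|_2^2\le B^2/k$. Hölder's inequality gives $\|u\|_q^q\le\|u\|_1^{2-q}\|u\|_2^{2(q-1)}\le B^qk^{1-q}$. □

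**Proof of Theorem 2.2(ii)** From (4) we have $1/m\le\epsilon\le1$. Put $k=\epsilon m$ and $\rho=\epsilon m^{1/q}$, so that $\nu k=\rho^q$. By (4), the pair of Lemma 5.1 has $\|u\|_q\le\rho$ and $|\beta\gamma|\le\rho$.

We evaluate (2) at $(2u,2\gamma)$. The function $p(\cdot,\alpha)$ is nondecreasing and 1-Lipschitz, and $p(-1,\alpha)\le\exp(-\alpha)/\alpha\le m^{-1/2}$. Thus

$$p(1-2y_lf(x_l),\alpha)\le p(2\xi_l-1,\alpha)\le m^{-1/2}+2\xi_l.$$

The vector of these values has 2-norm at most $1+2\sqrt k\le3\sqrt k$. The optimal value of (2) is therefore at most

$$\frac92\nu k+\frac{2^{q+1}}q\rho^q\le9\rho^q .$$

It follows that every solution has $\|u\|_q\le9\rho$. Each training point with margin at most $1/2$ contributes at least $\nu/8$ to the objective, so a solution has at most $72k$ such points. The Uniform Convergence Theorem of the Appendix now gives (5). □

## 6 Conclusion and Future Work

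For positive semidefinite kernels and data separable with a fixed margin, the penalty of the kernel SSVM lowers the worst-case learning exponent from $1$ to $1/2$. No choice of convex nonincreasing loss, loss weight or smoothing parameter avoids this. Theorem 2.2 also shows what helps. Reducing the offset weight to $\beta=(B/m)^{1/6}$ preserves smoothness and strong convexity and raises the exponent to $2/3$. No further reduction of $\beta$ improves on that. The exponent approaches $1$ as $q$ decreases to $1$.

These are worst-case results for a fixed kernel, and we have not optimized the constants. They do not conflict with the accuracy tables of [6], which concern the linear machine. We have not removed the factor $\sqrt{1+\log(1/\epsilon)}$ from the upper bound, nor the cutoff $1/\log^2m$ from the lower bound. It also remains open whether the lower bound of Theorem 4.1 persists when the width of the Gaussian kernel is tuned.

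## Appendix

We prove the estimate used in Section 5. The proof covers the function class in two stages, as in the factorization method for entropy numbers [12]. The second stage is Zhang's perceptron argument [14]. The first uses Sudakov's inequality [5, Theorem 3.18], which we state as follows. Let $W$ be a compact subset of a Euclidean space and let $G$ be a standard Gaussian vector. For every $R>0$, the set $W$ can be covered by $N$ balls of radius $R$, where

$$R\sqrt{\log N}\le C\,E\sup_{w\in W}\langle G,w\rangle$$

and $C$ is an absolute constant.

**Uniform Convergence Theorem** Let $\|\phi\|\le1$, $1<q\le2$, $1/m\le\epsilon\le1$ and $0<\eta<1$, and let $P$ be arbitrary. With probability at least $1-\eta$, the error bound (5) holds for every pair $(u,\gamma)$ such that

(i) $\|u\|_q\le9\epsilon m^{1/q}$, and

(ii) $y_lf(x_l)\le1/2$ for at most $72\epsilon m$ indices $l$.

**Proof** Put $k=\epsilon m\ge1$ and $L=1+\log(1/\epsilon)$. Fix $2m$ labeled points, write $\phi_l=\phi(x_l)$, and let

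$$W=\Big\{\sum_{l=1}^{2m}v_l\phi_l:\ \|v\|_q\le9\epsilon m^{1/q}\Big\}.$$

*Covering.* Let $G$ be standard Gaussian in the span of the $\phi_l$, and let $q^*=q/(q-1)$. By the inequalities of Hölder and Jensen,

$$E\sup_{w\in W}\langle G,w\rangle\le9\epsilon m^{1/q}\Big(\sum_lE|\langle G,\phi_l\rangle|^{q^*}\Big)^{1/q^*}\le C_qk .$$

With $R^2=k/\sqrt L$, Sudakov's inequality covers $W$ by at most $\exp(C_qk\sqrt L)$ balls of radius $R$.

Given $w\in W$, start from a center $\tilde w$ within distance $R$. While some $l$ has $|\langle w-\tilde w,\phi_l\rangle|>1/8$, add $\pm\phi_l/8$ to $\tilde w$, with the sign of that inner product. Each step reduces $\|w-\tilde w\|^2$ by at least $1/64$, so there are at most $T=64R^2$ steps.

The total correction is determined by $4m$ nonnegative integers with sum at most $T$. For any $0<s<1$, the number of such tuples is at most $s^{-T}(1-s)^{-4m}$. Taking $s=\epsilon/2$ bounds its logarithm by $TL+4k\le68k\sqrt L$.

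For $w\in W$ we have $|\langle w,\phi_l\rangle|\le\|v\|_1\le18k$. Let $f=\langle w,\phi(\cdot)\rangle-\gamma$. Truncating $\gamma$ to $[-18k-1,18k+1]$ changes neither of the sets $\{l:y_lf(x_l)\le0\}$ and $\{l:y_lf(x_l)\le1/2\}$. Round the truncated offset to the nearest multiple $\tilde\gamma$ of $1/4$, which takes $O(k)$ values. Then

$$S=\{l:\ y_l(\langle\tilde w,\phi_l\rangle-\tilde\gamma)\le1/4\}$$

satisfies

$$\{l:y_lf(x_l)\le0\}\subseteq S\subseteq\{l:y_lf(x_l)\le1/2\}.\tag{14}$$

As $(w,\gamma)$ ranges over all pairs with $w\in W$, at most $\exp(C_qk\sqrt L)$ sets $S$ arise.

*Symmetrization.* We use the classical double sample argument [11]. Let $t\ge8/m$, and let $\pi$ be the probability that some pair satisfying (i) and (ii) has error greater than $t$. By Chebyshev's inequality, such a pair makes at least $tm/2$ errors on a second independent sample of size $m$ with probability at least $1/2$.

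Condition on the $2m$ points, and exchange points $l$ and $m+l$ between the two samples with probability $1/2$, independently for each $l$. This preserves the joint distribution. After any exchange, a pair that is built on the first sample and satisfies (i) has its vector $w$ in $W$. If it satisfies (ii) and makes at least $tm/2$ errors on the second sample, then by (14) one of the sets $S$ has $N_1\le72k$ members in the first sample and $N_2\ge tm/2$ members in the second.

For a fixed $S$,

$$E\big[(1/2)^{N_1}(3/2)^{N_2}\big]\le1,$$

because each exchanged pair of points contributes an independent factor with mean $1$ or $3/4$. Markov's inequality and a union bound give

$$\pi\le2\exp(C_qk\sqrt L)\,2^{72k}\,(2/3)^{tm/2}.$$

This is at most $\eta$ when $tm=C_q(k\sqrt L+\log(1/\eta))$ with a sufficiently large constant. □

## References

[1] M.-F. Balcan and A. Blum. On a theory of learning with similarity functions. In *Proceedings of the 23rd International Conference on Machine Learning*, 2006.

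[2] M.-F. Balcan, A. Blum, and N. Srebro. Improved guarantees for learning via similarity functions. In *Proceedings of the 21st Conference on Learning Theory*, 2008.

[3] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82:247–261, 1989.

[4] S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

[5] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, Berlin, 1991.

[6] Y.-J. Lee and O. L. Mangasarian. SSVM: A smooth support vector machine for classification. *Computational Optimization and Applications*, 20:5–22, 2001.

[7] S. Lin, J. Zeng, J. Fang, and Z. Xu. Learning rates of $l^q$ coefficient regularization learning with Gaussian kernel. arXiv:1312.5465, 2013.

[8] O. L. Mangasarian. Generalized support vector machines. In *Advances in Large Margin Classifiers*, pages 135–146. MIT Press, 2000.

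[9] N. Srebro. How good is a kernel when used as a similarity measure? In *Proceedings of the 20th Conference on Learning Theory*, 2007.

[10] H. Sun and Q. Wu. Least square regression with indefinite kernels and coefficient regularization. *Applied and Computational Harmonic Analysis*, 30:96–109, 2011.

[11] V. N. Vapnik. *Statistical Learning Theory*. Wiley, New York, 1998.

[12] R. C. Williamson, A. J. Smola, and B. Schölkopf. Generalization performance of regularization networks and support vector machines via entropy numbers of compact operators. *IEEE Transactions on Information Theory*, 47:2516–2532, 2001.

[13] Q. Wu and D.-X. Zhou. SVM soft margin classifiers: Linear programming versus quadratic programming. *Neural Computation*, 17:1160–1187, 2005.

[14] T. Zhang. Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2:527–550, 2002.
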